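\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1in]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Res}{\operatorname*{Res}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
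\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
 {\bfseries\Large A short proof of the local asymptotics for a linear}\\[2mm]
 {\bfseries\Large stochastic differential equation with time delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnotetext{\textit{Mathematics Subject Classification\/}: 62B15, 62F12.}
\footnotetext{\textit{Key words and phrases\/}: stochastic delay equation;
 likelihood ratio; local asymptotic normality, quadraticity and mixed
 normality; block approximation.}}

\begin{abstract}
For the equation
 \[
   \dd X(t) = \vartheta \int_{[-r,0]} X(t+u) \, a(\dd u) \, \dd t + \dd W(t),
 \]
 with $a$ a finite signed measure, Benke and Pap showed that the sign of a
 number $v_\vartheta^*$ decides whether the likelihood ratios are locally
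 asymptotically normal, quadratic, or (periodically) mixed normal.
We give a short proof of their theorems, by the same method in all three
 regimes.
The drift is a moving average of white noise, and we cut its kernel into blocks
 with a small $L^2$ error.
The score then becomes a sum of independent identically distributed variables,
 a quadratic form in a Gaussian vector of fixed dimension, or an exactly mixed
 normal variable.
No martingale or functional central limit theorem is needed.
\end{abstract}

\section{Introduction}

Let $r > 0$, let $a \ne 0$ be a finite signed measure on $[-r,0]$, and let $W$
 be a standard Wiener process.
We study the estimation problem for $\vartheta \in \RR$ in the stochastic delay
 differential equation
 \begin{equation}\label{SDDE}
  \dd X(t) = \vartheta Y(t) \, \dd t + \dd W(t), \qquad
  Y(t) := \int_{[-r,0]} X(t+u) \, a(\dd u), \qquad t \geq 0 .
 \end{equation}
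On $[-r,0]$ the solution is prescribed to equal a continuous process $X_0$,
 which is independent of $W$ and does not depend on $\vartheta$.

Gushchin and K\"uchler found the local limits of the likelihood for the
 two-parameter equation with delays $0$ and $1$ in \cite{GK99}, and treated
 stationary solutions of general affine equations in \cite{GK03}.
Benke and Pap settled \eqref{SDDE} first for Lebesgue measure \cite{BP15} and
 then for arbitrary $a$ \cite{BP17}; see also the thesis \cite{Ben} and the
 sequel \cite{BP19}.
The three theorems of \cite{BP17} are restated in Section \ref{section_LALR},
 with one misprint corrected (Remark \ref{misprint}).
The proof in \cite{BP17}, the only one we know of in this generality, uses
 different tools in each regime.
The stable case rests on an ergodic lemma from \cite{GK99} and a martingale
 central limit theorem.
The unstable case requires a functional central limit theorem, convergence of
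 stochastic integrals, and a result from \cite{GK99} on joint convergence with
 the quadratic variation.
The explosive case requires almost sure asymptotics for products of
 exponentially growing processes, followed by a stable martingale limit theorem.

We replace all of these by one inequality: the score and the square root of the
 observed information are Lipschitz functions of $Y$ in mean square
 (Lemma \ref{approx}).
Apart from the initial data, $Y(t)$ is a Wiener integral of a kernel $y(t-s)$
 on the triangle $0 \leq s \leq t \leq T$, so we may change this kernel by
 anything small in $L^2$.
In the stable case we keep only small triangles along the diagonal.
In the unstable case we make the polynomial factor of the kernel constant on
 the squares of a fixed grid.
In the explosive case we keep only the square $s \leq T/2 < t$.
The limits then come from the classical central limit theorem, from
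 convergence of a finite covariance matrix, and from conditioning, respectively.

Each of these devices has a history.
The moving average form of $Y$ is the starting point of \cite{GK99,BP15,BP17}.
Cutting a sum into independent blocks goes back to Bernstein \cite{Ber}.
Approximation of the kernel is a standard way to find the limit of a quadratic
 form, see Nabeya and Tanaka \cite{NT} and, for step functions, Giraitis, Koul
 and Surgailis \cite[Chapter 14]{GKS}.
The asymptotic orthogonality of different frequencies is used by Chan and Wei
 \cite{CW} and in \cite{GK99,BP17}.
Separating the two halves of the sample is Anderson's idea \cite{And} for
 explosive autoregression.
Our contribution is to show that these devices, applied to the kernel, prove
 the theorems of \cite{BP17} in full.

From now on $\vartheta$ is fixed and is mostly left out of the notation.
The fundamental solution $x$ and the kernel $y$ are determined by
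 $x(t) = 0$ for $t < 0$ and
 \begin{equation}\label{fund}
  x(t) = 1 + \vartheta \int_0^t y(s) \, \dd s , \qquad
  y(t) = \int_{[-r,0]} x(t+u) \, a(\dd u) , \qquad t \geq 0 .
 \end{equation}
For $z \in \CC$ put
 \[
   A(z) := \int_{[-r,0]} \ee^{zu} \, a(\dd u), \qquad
   h(z) := z - \vartheta A(z), \qquad
   g(z) := \frac{A(z)}{h(z)} .
 \]
Let $\Lambda$ be the set of zeros of the characteristic function $h$.
To $\lambda \in \Lambda$ we attach the polynomial
 \[
   P_\lambda(t) := \sum_{\ell \geq 0} c_{\lambda,\ell} \, t^\ell , \qquad
   c_{\lambda,\ell}
   := \frac{1}{\ell!} \Res_{z=\lambda} \bigl((z-\lambda)^\ell g(z)\bigr) .
 \]
Since a residue is a contour integral, it commutes with integration against
 $a$, so these are the polynomials $P_{\vartheta,\lambda}$ of \cite{BP17}.
We need the classical expansion in characteristic roots (compare
 \cite[Chapter I]{DGVW}) only in the following $L^2$ form.
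It is proved in Section \ref{section_proofs}.

\begin{Lem}\label{res}
For every $w \in \RR$, only finitely many $\lambda \in \Lambda$ satisfy
 $\Re\lambda \geq w$, and
 \[
   y(t) = \sum_{\lambda \in \Lambda, \; \Re\lambda \geq w}
           P_\lambda(t) \, \ee^{\lambda t} + \ee^{wt} \psi(t)
   \qquad \text{for some } \psi \in L^2(\RR_+) .
 \]
Moreover, $y$ does not vanish almost everywhere.
\end{Lem}

\section{Radon--Nikodym derivatives}

Write $\PP_{\vartheta,T}$ for the law of $X$ on $C([-r,T])$, and $\cE_T$ for
 the experiment $\{\PP_{\vartheta,T} : \vartheta \in \RR\}$.
We use Girsanov's formula in the following form \cite[Theorem 7.7]{LS}.
Suppose that $\dd\xi(t) = b_t(\xi) \, \dd t + \dd W(t)$ and $\xi(0) = 0$, where
 $b$ is non-anticipating and $\int_0^T b_t^2 \, \dd t$ is finite on every
 continuous path.
Then the law of $\xi$ is equivalent to Wiener measure, with log-density
 $\int_0^T b_t(\xi) \, \dd\xi(t) - \frac12 \int_0^T b_t(\xi)^2 \, \dd t$.
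Apply this to $X - X_0(0)$, conditionally on $X_0$, for two values of the
 parameter, and divide the densities.
For any scaling $r_T > 0$ and any $\alpha \in \RR$, this gives
 \[
   \log \frac{\dd\PP_{\vartheta+\alpha r_T,T}}{\dd\PP_{\vartheta,T}}(X)
   = \alpha \Delta_T - \frac{\alpha^2}{2} J_T ,
 \]
 where $X$ solves \eqref{SDDE} and
 \[
   \Delta_T := r_T \int_0^T Y(t) \, \dd W(t) , \qquad
   J_T := r_T^2 \int_0^T Y(t)^2 \, \dd t .
 \]

As the expansion is exact, the definitions of \cite[Section 2]{BP15} reduce to
 the following.
The family $(\cE_T)$ is \emph{locally asymptotically quadratic} (LAQ) at
 $\vartheta$ if $(\Delta_T, J_T) \distr (\Delta, J)$ as $T \to \infty$, where
 $J > 0$ almost surely and
 \begin{equation}\label{mean1}
  \EE \exp\bigl(\alpha\Delta - \tfrac12 \alpha^2 J\bigr) = 1 ,
  \qquad \alpha \in \RR .
 \end{equation}
It is \emph{locally asymptotically mixed normal} (LAMN) if in addition
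 $\Delta = Z\sqrt{J}$, with $Z$ standard normal and independent of $J$.
In that case \eqref{mean1} holds automatically, by conditioning on $J$.
It is \emph{locally asymptotically normal} (LAN) if, furthermore, $J$ is
 constant.
Finally, it is \emph{periodically LAMN} (PLAMN) with period $L$ if, for each
 $d \in [0,L)$, the LAMN property holds along $T = kL + d$, $k \in \NN$, with a
 limit $(\Delta(d), J(d))$.
Throughout, $Z$ is a standard normal variable independent of $(X_0, W)$.

\section{Local asymptotics of likelihood ratios}
\label{section_LALR}

The numbers denoted by $v_\vartheta^*$ and $m_\vartheta^*$ in \cite{BP17} are
 \[
   v := \sup\{\Re\lambda : \lambda \in \Lambda, \; P_\lambda \ne 0\} , \qquad
   m := \max\{\deg P_\lambda : \lambda \in \Lambda, \; \Re\lambda = v\} .
 \]
Both are $-\infty$ if all the $P_\lambda$ vanish.
Otherwise put
 \[
   \Lambda^* := \{\lambda \in \Lambda : \Re\lambda = v, \; \deg P_\lambda = m\} ,
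   \qquad c_\lambda := c_{\lambda,m} .
 \]
The set $\Lambda^*$ is finite and nonempty by Lemma \ref{res}.
Since $a$ is real, $\Lambda^*$ is closed under conjugation, and
 $c_{\bar\lambda} = \overline{c_\lambda} \ne 0$ for $\lambda \in \Lambda^*$.

\begin{Thm}\label{LAN}
Suppose $v < 0$.
Then $(\cE_T)$ is LAN at $\vartheta$, with $r_T = T^{-1/2}$ and
 \[
   J = \int_0^\infty y(t)^2 \, \dd t .
 \]
This covers the case $\vartheta = 0$, $a([-r,0]) = 0$, in which
 $v = m = -\infty$ and $J = \int_0^r a([-t,0])^2 \, \dd t$.
\end{Thm}

For the next theorem, take independent standard Wiener processes $\cW$,
 $\cW_{\varphi,\Re}$, $\cW_{\varphi,\Im}$, $\varphi > 0$, and set
 \begin{gather*}
  \cZ_{0,0} := \cW , \qquad
  \cZ_{\pm\varphi,0}
  := \frac{\cW_{\varphi,\Re} \pm \ii \cW_{\varphi,\Im}}{\sqrt2}
  \quad (\varphi > 0) , \\
  \cZ_{\varphi,\ell}(t) := \int_0^t (t-s)^\ell \, \dd\cZ_{\varphi,0}(s)
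  \quad (\varphi \in \RR, \; \ell \in \NN) .
 \end{gather*}

\begin{Thm}\label{LAQ}
Suppose $v = 0$.
Then $(\cE_T)$ is LAQ at $\vartheta$, with $r_T = T^{-m-1}$ and
 \[
   \Delta = \sum_{\lambda\in\Lambda^*} c_\lambda
            \int_0^1 \cZ_{\Im\lambda,m}(t) \, \dd\overline{\cZ_{\Im\lambda,0}(t)} ,
   \qquad
   J = \sum_{\lambda\in\Lambda^*} |c_\lambda|^2
       \int_0^1 |\cZ_{\Im\lambda,m}(t)|^2 \, \dd t .
 \]
This covers the case $\vartheta = 0$, $a([-r,0]) \ne 0$, in which $v = m = 0$,
 $r_T = T^{-1}$, $\Delta = a([-r,0]) \int_0^1 \cW \, \dd\cW$ and
 $J = a([-r,0])^2 \int_0^1 \cW(t)^2 \, \dd t$.
\end{Thm}

When $v > 0$, define for $\lambda \in \Lambda^*$ and $t, d \in \RR$
 \begin{gather}
  U_\lambda
  := X_0(0)
     + \vartheta \int_{[-r,0]} \int_u^0 \ee^{-\lambda(s-u)} X_0(s) \, \dd s \, a(\dd u)
     + \int_0^\infty \ee^{-\lambda s} \, \dd W(s) , \label{U} \\
  Q(t) := \sum_{\lambda\in\Lambda^*} c_\lambda U_\lambda \, \ee^{\ii t\Im\lambda} ,
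  \qquad
  J(d) := \int_0^\infty \ee^{-2vt} Q(d-t)^2 \, \dd t . \nonumber
 \end{gather}
The function $Q$ is real, because its non-real terms come in conjugate pairs.

\begin{Thm}\label{PLAMN}
Suppose $v > 0$.
Let $r_T = T^{-m} \ee^{-vT}$ and
 $H := \{\Im\lambda : \lambda \in \Lambda^*, \; \Im\lambda > 0\}$.
\begin{enumerate}
 \item[\textup{(i)}]
  If $H$ is nonempty and consists of integer multiples of some $D > 0$, then
  $(\cE_T)$ is PLAMN at $\vartheta$ with period $2\pi/D$ and limits
  $\bigl(Z\sqrt{J(d)}, J(d)\bigr)$, $d \in [0, 2\pi/D)$.
 \item[\textup{(ii)}]
  If $H$ is empty, then $(\cE_T)$ is LAMN at $\vartheta$ with limit
  $(Z\sqrt{J}, J)$, where $J = c_v^2 U_v^2 / (2v)$.
\end{enumerate}
\end{Thm}

\begin{Rem}\label{misprint}
In Theorem 3.3 of the arXiv version of \cite{BP17}, the double integral in
 \eqref{U} carries the factor $v_\vartheta^*$ in place of $\vartheta$.
This is a misprint: the proof of Lemma 4.3 there produces $\vartheta$, and
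 \cite[Proposition 4.4]{BP15} has the corresponding factor.
The two versions do differ.
For $r = 1$, $a = \delta_{-1}$, $\vartheta = \ee$ and $X_0 \equiv 1$ we have
 $\Lambda^* = \{1\}$, and $U_1$ has mean $\ee$, while the printed formula gives
 $2 - \ee^{-1}$.
\end{Rem}

\begin{Rem}
The maximum likelihood estimator satisfies
 $r_T^{-1}(\widehat\vartheta_T - \vartheta) = \Delta_T / J_T$.
Its limit law is therefore that of $\Delta/J$, or of $Z/\sqrt{J(d)}$ along
 $T = 2\pi k/D + d$ in the periodic case.
\end{Rem}

\section{Proofs}
\label{section_proofs}

We may assume that $X_0$ is deterministic.
Indeed, $X_0$ is independent of $W$, so the general case follows by
 conditioning on $X_0$ and applying dominated convergence to expectations of
 bounded continuous functions of $(\Delta_T, J_T)$.
For a process or a deterministic function $F$ we write
 \[
   \|F\|_T := \Bigl(\EE \int_0^T |F(t)|^2 \, \dd t\Bigr)^{1/2} .
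 \]
The norm of $L^2(\RR_+)$ is $\|\cdot\|_2$, and the supremum norm is
 $\|\cdot\|_\infty$.

\medskip
\noindent{\bf Proof of Lemma \ref{res}.}
By Gronwall's inequality, $x$ and $y$ grow at most exponentially.
For large $\Re z$, \eqref{fund} gives $z\widehat{x} = 1 + \vartheta\widehat{y}$
 and $\widehat{y} = A\widehat{x}$ for their Laplace transforms.
Hence $\widehat{y} = g$, which is not identically zero because $a \ne 0$.

On the half-plane $\Re z \geq w$ the function $A$ is bounded.
So $h$ has finitely many zeros there, and $g(z) = \OO(1/|z|)$ at infinity.
The Laplace transform of $P_\lambda(t) \ee^{\lambda t}$ is
 $\sum_\ell \ell! \, c_{\lambda,\ell} (z-\lambda)^{-\ell-1}$, the principal
 part of $g$ at $\lambda$.
Subtracting these principal parts for $\Re\lambda \geq w$ leaves a function
 $g_0$ that is holomorphic on the closed half-plane and satisfies
 $|g_0(z)| \leq C/(1+|z|)$ there.
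By the Paley--Wiener theorem \cite[Theorem 19.2]{Rud}, a holomorphic function
 on $\Re z > 0$ whose $L^2$ norms on vertical lines are bounded is the Laplace
 transform of an element of $L^2(\RR_+)$.
Apply this to $g_0(w + \cdot)$ and use uniqueness of the Laplace transform.
\proofend

If $v < 0$, the lemma with $w = 0$ gives $y \in L^2(\RR_+)$.
If $v \geq 0$, the lemma with $w = v$ gives
 \begin{equation}\label{y}
  y(t) = \ee^{vt} \bigl(t^m p(t) + (1+t)^m \rho(t)\bigr) , \qquad
  p(t) := \sum_{\lambda\in\Lambda^*} c_\lambda \ee^{\ii t\Im\lambda} , \qquad
  \rho \in L^2(\RR_+) ,
 \end{equation}
 since the powers of $t$ below $m$ contribute only $\OO(1/(1+t))$ to $\rho$.
The function $p$ is real and bounded.

Next we absorb the initial data into the noise.
Put
 \[
   f(t) := \int_{[-r,0]} \one_{\{t+u<0\}} X_0(t+u) \, a(\dd u) , \qquad
   \mu(\dd t) := X_0(0) \, \delta_0(\dd t) + \vartheta f(t) \, \dd t ,
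   \qquad t \geq 0 .
 \]
Then $f$ is bounded and vanishes for $t \geq r$, so $\mu$ is a finite signed
 measure on $[0,r]$.
With $V(t) := \mu([0,t]) + W(t)$, that is, $\dd V = \dd\mu + \dd W$, we have
 \begin{equation}\label{Y}
  Y(t) = f(t) + \int_{[0,t]} y(t-s) \, \dd V(s) .
 \end{equation}
To see this, let $\xi := X \one_{[0,\infty)}$.
Then $Y(t) = f(t) + \int \xi(t+u) \, a(\dd u)$, and \eqref{SDDE} reads
 \[
   \xi(t) = V(t) + \vartheta \int_0^t \int_{[-r,0]} \xi(s+u) \, a(\dd u) \, \dd s ,
   \qquad t \geq 0 .
 \]
By Gronwall's inequality, this equation has only one locally bounded solution
 that vanishes for $t < 0$.
By \eqref{fund} and the ordinary and stochastic Fubini theorems,
 $\int_{[0,t]} x(t-s) \, \dd V(s)$ is such a solution, so it equals $\xi(t)$.
Evaluating at $t+u$ and integrating against $a(\dd u)$ gives \eqref{Y}.

All errors will be estimated in the same way.
For a bounded Borel kernel $k$ on $0 \leq s \leq t \leq T$, put
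 $\beta(s) := (\int_s^T |k(t,s)|^2 \, \dd t)^{1/2}$.
The It\^o isometry and Minkowski's inequality give
 \begin{equation}\label{kernel}
  \Bigl\|\int_0^{\,\cdot} k(\cdot,s) \, \dd W(s)\Bigr\|_T^2
  = \int_0^T \beta(s)^2 \, \dd s , \qquad
  \Bigl\|\int_{[0,\cdot]} k(\cdot,s) \, \mu(\dd s)\Bigr\|_T
  \leq \int_{[0,T]} \beta \, \dd|\mu| .
 \end{equation}
In particular, the initial data are negligible when $v \leq 0$.
Indeed, let $Y_0(t) := \int_0^t y(t-s) \, \dd W(s)$.
We have $\|y\|_T = \OO(1)$ if $v < 0$ and $\|y\|_T = \OO(T^{m+1/2})$ if
 $v = 0$.
So, with the scalings of Theorems \ref{LAN} and \ref{LAQ},
 \begin{equation}\label{initial}
  r_T \|Y - Y_0\|_T
  \leq r_T \bigl(\|f\|_2 + |\mu|([0,r]) \, \|y\|_T\bigr) = \OO(T^{-1/2}) .
 \end{equation}

For a real progressively measurable process $F$ with $\|F\|_T < \infty$, define
 \[
   S_T(F) := \biggl(\int_0^T F(t) \, \dd W(t), \;
                    \Bigl(\int_0^T F(t)^2 \, \dd t\Bigr)^{1/2}\biggr) .
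 \]
Thus $S_T(r_T Y) = (\Delta_T, \sqrt{J_T})$.
The last step in the proof of the following lemma is the usual double limit
 argument \cite[Theorem 3.2]{Bil}.

\begin{Lem}\label{approx}
Let $T \to \infty$, possibly along a sequence, and let $G_{n,T}$ be real
 progressively measurable processes with
 \[
   \lim_{n\to\infty} \limsup_{T\to\infty} \|r_T Y - G_{n,T}\|_T = 0 .
 \]
Suppose that $S_T(G_{n,T}) \distr \zeta_n$ for each $n$, and that
 $\zeta_n \distr (\Delta, \sqrt{J})$.
Then $(\Delta_T, J_T) \distr (\Delta, J)$.
\end{Lem}

\noindent{\bf Proof.}
The It\^o isometry for the first coordinate and the triangle inequality in
 $L^2([0,T])$ for the second yield
 \[
   \EE |S_T(F) - S_T(G)|^2 \leq 2 \|F - G\|_T^2 .
 \]
Hence, for every bounded $1$-Lipschitz function $\phi$ on $\RR^2$,
 \[
   \limsup_{T\to\infty} \bigl|\EE\phi(\Delta_T, \sqrt{J_T}) - \EE\phi(\zeta_n)\bigr|
   \leq \sqrt2 \, \limsup_{T\to\infty} \|r_T Y - G_{n,T}\|_T .
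 \]
Now let $n \to \infty$.
\proofend

\noindent{\bf Proof of Theorem \ref{LAN}.}
We know that $0 < J = \|y\|_2^2 < \infty$.
Moreover,
 \[
   q(T) := \frac1T \|Y_0\|_T^2 = \frac1T \int_0^T \|y\|_t^2 \, \dd t \to J
   \qquad \text{as } T \to \infty .
 \]
Fix $n \in \NN$, let $N := \lfloor T/n \rfloor$, and restart the moving average
 at every multiple of $n$:
 \[
   G_{n,T}(t) := T^{-1/2} \int_{jn}^t y(t-s) \, \dd W(s) , \qquad
   jn \leq t < (j+1)n , \quad 0 \leq j < N ,
 \]
 with $G_{n,T}(t) := 0$ for $t \geq Nn$.
Its kernel is the restriction of the kernel of $T^{-1/2} Y_0$ to $N$ disjoint
 triangles of side $n$.
Therefore, by \eqref{kernel},
 \[
   \|T^{-1/2} Y_0 - G_{n,T}\|_T^2 = q(T) - \frac{Nn}{T} \, q(n) \to J - q(n)
   \qquad \text{as } T \to \infty ,
 \]
 and this limit tends to $0$ as $n \to \infty$.

Different blocks use disjoint increments of $W$.
So $\sqrt{T} \int_0^T G_{n,T} \, \dd W$ is a sum of $N$ independent copies of
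 $\int_0^n Y_0 \, \dd W$, which has mean $0$ and variance $n q(n)$.
Likewise, $T \int_0^T G_{n,T}^2 \, \dd t$ is a sum of $N$ independent copies of
 $\int_0^n Y_0^2 \, \dd t$, which has mean $n q(n)$.
The classical central limit theorem and law of large numbers give
 $S_T(G_{n,T}) \distr (Z\sqrt{q(n)}, \sqrt{q(n)})$.
The LAN property follows from \eqref{initial} and Lemma \ref{approx}.

For $\vartheta = 0$ we have $\Lambda = \{0\}$, $P_0 = a([-r,0])$ and
 $y(t) = a([-\min(t,r),0])$.
This gives the special cases stated in Theorems \ref{LAN} and \ref{LAQ}.
\proofend

\noindent{\bf Proof of Theorem \ref{LAQ}.}
Let $K(t,s) := (t-s)^m \one_{\{s<t\}}$ on $[0,1)^2$.
For $n \in \NN$ and $0 \leq j < n$ put $I_j := [j/n, (j+1)/n)$, and let $K_n$
 take the value $K(j/n, k/n)$ on $I_j \times I_k$.
By bounded convergence, $\varepsilon_n := \|K - K_n\|_{L^2([0,1)^2)} \to 0$.
Define
 \[
   G_{n,T}(t) := \frac1T \int_0^t K_n(t/T, s/T) \, p(t-s) \, \dd W(s) ,
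   \qquad 0 \leq t < T .
 \]
By \eqref{y} and \eqref{kernel},
 \[
   \|T^{-m-1} Y_0 - G_{n,T}\|_T
   \leq \|p\|_\infty \, \varepsilon_n + T^{-m-1/2} (1+T)^m \|\rho\|_2 .
 \]
Together with \eqref{initial}, this verifies the first hypothesis of
 Lemma \ref{approx}.

Now fix $n$, and recall that $\Lambda^* \subset \ii\RR$.
For $\lambda, \kappa \in \Lambda^*$ put
 \[
   \xi_{\lambda,j} := T^{-1/2} \int_{TI_j} \ee^{-\lambda s} \, \dd W(s) , \quad
   \eta_{\lambda,j} := \sum_{k<j} K(j/n, k/n) \, \xi_{\lambda,k} , \quad
   \gamma_{\lambda,\kappa,j} := \int_{I_j} \ee^{(\lambda-\kappa)Ts} \, \dd s .
 \]
For $t \in TI_j$ we have
 $G_{n,T}(t) = T^{-1/2} \sum_\lambda c_\lambda \eta_{\lambda,j} \ee^{\lambda t}$.
Consequently,
 \begin{equation}\label{forms}
  \int_0^T G_{n,T} \, \dd W
  = \sum_{j,\lambda} c_\lambda \eta_{\lambda,j} \, \overline{\xi_{\lambda,j}} , \qquad
  \int_0^T G_{n,T}^2 \, \dd t
  = \sum_{j,\lambda,\kappa} \gamma_{\lambda,\kappa,j} \,
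     c_\lambda \eta_{\lambda,j} \, \overline{c_\kappa \eta_{\kappa,j}} .
 \end{equation}
The vector $(\xi_{\lambda,j})$ is centred Gaussian, and its dimension does not
 depend on $T$.
Its law is determined by
 \[
   \overline{\xi_{\lambda,j}} = \xi_{\bar\lambda,j} , \qquad
   \EE\bigl(\xi_{\kappa,j} \overline{\xi_{\lambda,k}}\bigr)
   = \one_{\{j=k\}} \gamma_{\lambda,\kappa,j} .
 \]
As $T \to \infty$, direct integration shows that
 $\gamma_{\lambda,\kappa,j} \to n^{-1} \one_{\{\lambda=\kappa\}}$.
The increments of the processes $\cZ_{\Im\lambda,0}$ over the intervals $I_j$
 obey the same conjugation rule and have exactly these limiting covariances.
So $(\xi_{\lambda,j})$ converges in distribution to the vector of these
 increments.
The expressions in \eqref{forms} are polynomials in the $\xi_{\lambda,j}$ with
 convergent coefficients, so they converge jointly in distribution to
 \[
   \sum_\lambda c_\lambda \int_0^1 B_{\lambda,n} \, \dd\overline{\cZ_{\Im\lambda,0}} ,
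   \qquad
   \sum_\lambda |c_\lambda|^2 \int_0^1 |B_{\lambda,n}|^2 \, \dd t ,
 \]
 where $B_{\lambda,n}(t) := \int_0^t K_n(t,s) \, \dd\cZ_{\Im\lambda,0}(s)$.
Since
 $\EE \int_0^1 |B_{\lambda,n} - \cZ_{\Im\lambda,m}|^2 \, \dd t = \varepsilon_n^2$,
 this pair tends to $(\Delta, J)$ in probability as $n \to \infty$.
Lemma \ref{approx} gives $(\Delta_T, J_T) \distr (\Delta, J)$.

Each $\cZ_{\Im\lambda,m}$ has continuous paths and is almost surely nonzero at
 time $1$, so $J > 0$ almost surely.
It remains to check \eqref{mean1}.
Pairing conjugate terms, we can write
 $\Delta = \int_0^1 \langle b, \dd\mathbf{W} \rangle$ and
 $J = \int_0^1 |b|^2 \, \dd t$ with a real multidimensional Wiener process
 $\mathbf{W}$.
The components of $b$ are $c_0 \cZ_{0,m}$, if $0 \in \Lambda^*$, and the real
 and imaginary parts of $\sqrt2 \, c_\lambda \cZ_{\Im\lambda,m}$ for
 $\Im\lambda > 0$.
The process $b$ is centred Gaussian with bounded variance, so
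 $\sup_{t\leq1} \EE \ee^{\varepsilon|b(t)|^2} < \infty$ for some
 $\varepsilon > 0$.
By Jensen's inequality,
 $\EE \exp(\frac12 \alpha^2 \int_I |b|^2 \, \dd t) < \infty$ for every interval
 $I \subset [0,1]$ with $\alpha^2 |I| \leq 2\varepsilon$.
This is Novikov's condition on each interval of a finite partition, which
 implies \eqref{mean1} \cite[Corollary 3.5.14]{KS}.
\proofend

\noindent{\bf Proof of Theorem \ref{PLAMN}.}
Let $T \geq 1$.
By Fubini's theorem, \eqref{U} says that
 $U_\lambda = \int_{[0,\infty)} \ee^{-\lambda s} \, \dd V(s)$.
Define $Q_T$ like $Q$, with this integral restricted to $[0,T/2]$.
Then $\|Q_T - Q\|_\infty \to 0$ in probability.
Put
 \[
   G_T(t) := \one_{\{t>T/2\}} \, \ee^{v(t-T)} Q_T(t)
   = \one_{\{t>T/2\}} \int_{[0,T/2]} \ee^{v(t-s-T)} p(t-s) \, \dd V(s) .
 \]
By \eqref{y} and \eqref{Y},
 $r_T Y(t) - G_T(t) = r_T f(t) + \int_{[0,t]} k_T(t,s) \, \dd V(s)$, where
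 \[
   k_T(t,s) = \ee^{v(t-s-T)}
   \biggl[\Bigl(\frac{(t-s)^m}{T^m} - \one_{\{s \leq T/2 < t\}}\Bigr) p(t-s)
          + \frac{(1+t-s)^m}{T^m} \, \rho(t-s)\biggr] .
 \]
Let $\beta_T$ be the function associated with $k_T$ in \eqref{kernel}.
Substituting $u = T - t$ in the first term and $u = t - s$ in the second, we
 obtain
 \begin{align*}
  \ee^{vs} \beta_T(s)
  &\leq \|p\|_\infty
        \biggl(\int_0^{T-s} \ee^{-2vu}
         \Bigl(\frac{(T-u-s)^m}{T^m} - \one_{\{s \leq T/2, \; u < T/2\}}\Bigr)^2
         \dd u\biggr)^{1/2} \\
  &\quad + 2^m \biggl(\int_0^{T-s} \ee^{-2v(T-s-u)} \rho(u)^2 \, \dd u\biggr)^{1/2} .
 \end{align*}
The two integrands are bounded by $\ee^{-2vu}$ and $\rho(u)^2$, and for fixed
 $s$ and $u$ they tend to $0$ as $T \to \infty$.
Thus $\beta_T(s) \leq C \ee^{-vs}$ with $C$ independent of $s$ and $T$, and
 $\beta_T(s) \to 0$ for each $s$.
By \eqref{kernel} and dominated convergence, $\|r_T Y - G_T\|_T \to 0$.

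The process $G_T$ vanishes on $[0,T/2]$ and is a function of $W|_{[0,T/2]}$.
Conditionally on $W|_{[0,T/2]}$, the integral $\int_0^T G_T \, \dd W$ is
 therefore centred normal with variance
 \[
   \sigma_T^2 := \int_0^T G_T(t)^2 \, \dd t
   = \int_0^{T/2} \ee^{-2vu} Q_T(T-u)^2 \, \dd u .
 \]
So $S_T(G_T)$ has exactly the law of $(Z\sigma_T, \sigma_T)$.
Since $Q$ is bounded and $\|Q_T - Q\|_\infty \to 0$ in probability,
 $\sigma_T^2 - J(T) \to 0$ in probability.

In case (i), $Q$ has period $2\pi/D$, so $J(T) = J(d)$ for $T = 2\pi k/D + d$.
In case (ii), $\Lambda^* = \{v\}$, so $J(T) = c_v^2 U_v^2/(2v)$ for all $T$.
In both cases Lemma \ref{approx}, with $G_{n,T} := G_T$, gives the asserted
 limits.

Finally, each $U_\lambda$ is Gaussian with
 $\EE|U_\lambda - \EE U_\lambda|^2 = 1/(2v) > 0$, so it is almost surely
 nonzero.
Then $Q$ is a trigonometric sum with distinct frequencies and nonzero
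 coefficients, and it cannot vanish on an interval.
Hence $J(d) > 0$ for all $d$, almost surely.
\proofend

\end{document}
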